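# On the H-theorem for the hybrid entropy of log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the hybrid entropy $\mathcal D_q$ grows when independent noise is added to a random vector. For unrestricted densities this can fail at every order $q\ne1$. For log-concave densities on $\mathbb R^d$ we show that $\mathcal D_q$ grows under every non-constant noise if and only if $d/(d+1)\le q\le1$. Outside this interval it can be lowered by ordinary diffusion. The proof rests on the fact that noise increases the information content of a log-concave vector in the stochastic order. For such vectors this also gives an optimal comparison between the gains of Rényi entropies of different orders. Schur-concavity on log-concave densities holds exactly on the smaller interval $(d+1)/(d+2)\le q\le1$.

*Keywords:* Hybrid entropy; Rényi entropy; THC entropy; H-theorem; Log-concave distributions

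## 1. Introduction

Since Boltzmann's H-theorem, a basic test of any entropy has been whether it grows in irreversible processes. In information theory the simplest such process is the addition of independent noise, $X\mapsto X+Y$, with diffusion corresponding to Gaussian $Y$. Shannon's entropy passes this test, and under diffusion it grows at a rate given by the Fisher information [1]. The Rényi and Tsallis–Havrda–Charvát (THC) entropies pass it at every order $q>0$. Both are monotone functions of the single integral $\int f^q$, to which Jensen's inequality applies.

The hybrid entropy $\mathcal D_q$ was proposed by Jizba and Arimitsu [2] to combine these two families. Jizba and Korbel [3] studied its maximizers and its concavity. It is an increasing function of the Aczél–Daróczy entropy [4]. Ilić and Stanković [5] showed that the additivity rule originally assigned to it can fail for dependent experiments, and supplied another axiomatic basis. Its version for densities was studied by Çankaya and Korbel [6].

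Because $\mathcal D_q$ is built from a ratio of two integrals, Jensen's inequality does not settle its behavior under noise. Schur-concavity would settle it, and Ref. [3] inferred this property for $q\ge1/2$ from a theorem on means of two numbers [7]. That inference does not extend to large sample spaces (see Refs. [8,9] and Section 2.1). Whether $\mathcal D_q$ obeys an H-theorem at all seems not to have been asked.

We answer this question for log-concave densities, that is, for Gibbs states of convex potentials. This class is preserved by diffusion. In dimension $d$, the H-theorem holds for it precisely when

$$\frac{d}{d+1}\le q\le1 .$$

On the line this is the interval $[1/2,1]$ singled out in Ref. [3]. In every dimension it includes orders at which Schur-concavity fails.

Our main tool compares the whole distribution of the information content $-\ln f(X)$ before and after the noise is added. For $d=1$ this comparison follows from the dispersive ordering of $X$ and $X+Y$, which is known to characterize log-concavity [10,11]. In higher dimensions we use a flow whose velocity is a conditional expectation. The idea of controlling the divergence of such a flow comes from Aishwarya and Li [12], who applied it to Gaussian convolutions in the entropic Kneser–Poulsen problem. To our knowledge, the comparison for general log-concave vectors with $d\ge2$ is new.

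Section 2 collects the necessary background. Section 3 presents the comparison of information contents and its consequences for the Rényi and THC entropies. In Section 4 we prove the H-theorem and show that its range is exact. Section 5 treats Schur-concavity, and Section 6 contains our conclusions. Two appendices supply the proof of the comparison and the formulas for entropy production.

## 2. Brief review of entropies and log-concavity

Throughout, $q>0$ and densities on $\mathbb R^d$ are bounded. An entropy of a random vector means that of its density.

### 2.1. Hybrid entropy: escort mean of the information content

For a density $f$ put $Z_q(f)=\int f^q$, and let $\langle\cdot\rangle_q$ denote the mean under the escort density $f^q/Z_q(f)$. The Rényi and THC entropies are

$$\mathcal I_q=\frac{\ln Z_q}{1-q},\qquad \mathcal S_q=\frac{Z_q-1}{1-q}.$$

The Aczél–Daróczy and hybrid entropies are

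$$\mathcal A_q=-\langle\ln f\rangle_q,\qquad \mathcal D_q=\ln_{\{q\}}e^{\mathcal A_q},\qquad \ln_{\{q\}}x=\frac{x^{1-q}-1}{1-q}. \tag{1}$$

At $q=1$ all four are Shannon's entropy. If $\int f^q|\ln f|$ diverges, which requires $q\le1$, we put $\mathcal A_q=\mathcal D_q=+\infty$. Since $\ln_{\{q\}}$ is strictly increasing, $\mathcal D_q$ and $\mathcal A_q$ order densities in the same way.

To compare two densities with finite $\mathcal A_q$, define $\phi_f(y)=y^q[\ln y+\mathcal A_q(f)]$. Then

$$\int\phi_f(g)=-Z_q(g)\,[\mathcal A_q(g)-\mathcal A_q(f)], \tag{2}$$

and in particular $\int\phi_f(f)=0$. Moreover,

$$\phi_f''(y)=y^{q-2}\Big\{2q-1-q(1-q)\,[\ln y+\mathcal A_q(f)]\Big\}. \tag{3}$$

The same formulas hold for discrete distributions. There, no order $q\neq1$ gives Schur-concavity on all sample spaces:

- For $q<1$, the distribution $\{\frac12,\frac1{2n},\dots,\frac1{2n}\}$ on $n+1$ points has $\mathcal A_q=\ln 2n-\ln n/(1+n^{1-q})$. For large $n$ this exceeds the uniform value $\ln(n+1)$.
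- For $q>1$, the function (3) is negative near $y=0$. By (2), averaging the last two entries of $\{1-3\varepsilon,2\varepsilon,\varepsilon\}$ lowers $\mathcal A_q$ when $\varepsilon$ is small.

### 2.2. Log-concave densities: Gibbs states of convex potentials

A density is log-concave if $f\propto e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex. Such a density decays at least exponentially and has a version that attains its maximum. Convolutions of log-concave densities are log-concave [13].

We need one well-known estimate (cf. Ref. [14]). Normalize $V$ so that $V(0)=\min V=0$. By convexity, $qV(x/q)$ is non-increasing in $q$. Hence

$$q^d\int e^{-qV(x)}\,dx=\int e^{-qV(x/q)}\,dx\quad\text{is non-decreasing in } q. \tag{4}$$

Taking the logarithmic derivative gives

$$b_q:=\mathcal A_q(f)+\ln\max f=\langle V\rangle_q-\min V\le\frac dq . \tag{5}$$

## 3. Noise and information content

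The information content of a random vector $X$ with density $f$ is the random variable $\iota(X)=-\ln f(X)$. In $\iota(X+sY)$ the density used is that of $X+sY$.

**Theorem 1.** *Let $X$ be log-concave in $\mathbb R^d$ and let $Y$ be any random vector independent of $X$. For every real $u$, the probability $\mathbb P[\iota(X+sY)\ge u]$ is a non-decreasing function of $s\ge0$.*

The proof is given in Appendix A. No moment or shape condition is imposed on $Y$.

Let $g$ be the density of $X+Y$, and write $\Delta\mathcal I_q=\mathcal I_q(g)-\mathcal I_q(f)$, and similarly for the other entropies. A common dilation of $X$ and $Y$ changes neither $\Delta\mathcal I_q$ nor $\Delta\mathcal A_q$. We may therefore assume $\max f=1$. Then $g\le1$, and both information contents are non-negative. Theorem 1 gives

$$w(u):=\mathbb P[\iota(X+Y)\ge u]-\mathbb P[\iota(X)\ge u]\ \ge\ 0 .$$

By Fubini's theorem,

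$$\mathbb E\,h(\iota(X+Y))-\mathbb E\,h(\iota(X))=\int_0^\infty h'(u)\,w(u)\,du \tag{6}$$

for every $C^1$ function $h$ that is monotone for large $u$ and has $\mathbb E|h(\iota(X))|<\infty$. The two sides may be infinite together.

Two consequences follow. First, $Z_q(f)=\mathbb E\,e^{(1-q)\iota(X)}$, so the gain of THC entropy is a Laplace transform of a non-negative function:

$$\Delta\mathcal S_q=\int_0^\infty e^{(1-q)u}\,w(u)\,du . \tag{7}$$

Second, the gains of Rényi entropy at different orders constrain one another.

**Theorem 2.** *Under the assumptions of Theorem 1, the function*

$$\Theta(q)=q^{-d}\,\ln_{\{q\}}e^{\Delta\mathcal I_q}\in[0,\infty]$$

*is non-increasing on $(0,\infty)$. The exponent $d$ cannot be replaced by a smaller one.*

Indeed, $\Theta(q)=\Delta\mathcal S_q/[q^dZ_q(f)]$. The numerator is non-negative and non-increasing by (7), and the denominator is non-decreasing by (4). Optimality of the exponent is shown in Section 4.2.1.

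## 4. H-theorem for $\mathcal D_q$

Let $G$ denote a standard Gaussian vector independent of $X$. The density of $X+\sqrt{2t}\,G$ solves the diffusion equation $\partial_tf_t=\nabla^2f_t$.

**Theorem 3.** *Fix $d\ge1$ and $q>0$.*

*(i) Suppose $d/(d+1)\le q\le1$. If $X$ is log-concave, and $Y$ is independent of $X$ and not almost surely constant, then*

$$\mathcal D_q(X+Y)>\mathcal D_q(X).$$

*(ii) For every other $q$ there is a log-concave $X$ such that $\mathcal D_q(X+\sqrt{2t}\,G)<\mathcal D_q(X)$ for all small $t>0$.*

*(iii) For $0<q<1$, every log-concave $X$ and every independent $Y$ satisfy*

$$\Delta\mathcal A_q\ \ge\ c\,\frac{1-e^{-(1-q)\Delta\mathcal I_q}}{1-q},\qquad c=d+1-\frac dq . \tag{8}$$

*The constant $c$ is the largest possible.*

### 4.1. Entropy growth

Let $q\le1$. We may assume $\mathcal A_q(g)<\infty$, since otherwise there is nothing to prove. We keep the normalization $\max f=1$, so that $\mathcal A_q(f)=b_q$.

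Apply (6) to $h(u)=(u-b_q)e^{(1-q)u}$. We have $\mathbb E\,h(\iota(X))=0$ and $\mathbb E\,h(\iota(X+Y))=Z_q(g)\Delta\mathcal A_q$. Thus

$$Z_q(g)\,\Delta\mathcal A_q=\int_0^\infty\big[1-(1-q)b_q+(1-q)u\big]\,e^{(1-q)u}\,w(u)\,du . \tag{9}$$

By (5), the square bracket is at least $c+(1-q)u$.

For $d/(d+1)\le q\le1$, this lower bound is positive for every $u>0$. To prove (i), it remains to check that $w$ does not vanish almost everywhere. Equation (7) at $q=2$ reads

$$\int_0^\infty e^{-u}w(u)\,du=\int f^2-\int g^2 .$$

The right-hand side is positive by Plancherel's theorem. This is because $\hat f\neq0$ near the origin, while the characteristic function of a non-constant $Y$ has modulus less than one at some points of every neighborhood of the origin.

For $q<1$, bounding the bracket in (9) below by $c$ and using (7) gives

$$Z_q(g)\,\Delta\mathcal A_q\ \ge\ c\,\frac{Z_q(g)-Z_q(f)}{1-q}.$$

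Division by $Z_q(g)$ yields (8).

Since diffusion preserves log-concavity, statement (i) can be applied from any starting time. In its range, $\mathcal D_q(f_t)$ is therefore strictly increasing for all $t\ge0$.

For an individual log-concave $X$, Eq. (9) needs only $q\le1$ and $(1-q)b_q\le1$. A Gaussian $X$, for example, has $b_q=d/(2q)$, so it gains hybrid entropy under every non-constant noise when $d/(d+2)\le q\le1$.

### 4.2. Entropy loss under diffusion

Let $f\propto e^{-V}$, where $V$ is Lipschitz and grows at least linearly at infinity. Convexity is not required. A dot will denote the right derivative at $t=0$ along the diffusion. In Appendix B we show that

$$\dot{\mathcal I}_q=q\,\big\langle|\nabla V|^2\big\rangle_q, \tag{10}$$

$$\dot{\mathcal A}_q=\Big\langle|\nabla V|^2\,\big[\,2q-1+q(1-q)(V-\langle V\rangle_q)\,\big]\Big\rangle_q . \tag{11}$$

The sign of (11) depends on the energies at which the potential is steep. For $q<1$ we make it steep near its minimum, and for $q>1$ far above it.

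#### 4.2.1. The $q<d/(d+1)$ case

Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$, and let $\omega$ be the volume of the unit ball of $\mathbb R^{d-1}$. For $d=1$ read $|x'|=0$ and $\omega=1$. Given $0<\delta<1$, put $\varepsilon=\delta^{d+4}$ and

$$V(x)=\max\Big\{x_1,\ -\frac{x_1}{\varepsilon},\ \frac{|x'|-x_1-\delta}{\delta^2}\Big\}. \tag{12}$$

This potential is convex, Lipschitz and non-negative. The following computation holds for each fixed $q>0$, as $\delta\to0$.

The set $\{V\le s\}$ is the truncated cone

$$-\varepsilon s\le x_1\le s,\qquad |x'|\le\delta+x_1+\delta^2s .$$

Its volume is

$$\frac\omega d\Big[\big(\delta+(1+\delta^2)s\big)^d-\big(\delta+(\delta^2-\varepsilon)s\big)^d\Big].$$

The coefficients of this polynomial in $s$ converge to those of $\omega s^d/d$. Hence

$$\int e^{-qV}\to\frac{\omega\,(d-1)!}{q^d},\qquad \langle V\rangle_q\to\frac dq . \tag{13}$$

The second entry of (12) is the largest on the region

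$$x_1=-\varepsilon s,\qquad |x'|\le\delta+(\delta^2-\varepsilon)s,\qquad s\ge0 .$$

There $V=s$ and $|\nabla V|=1/\varepsilon$. Elsewhere $|\nabla V|^2\le2\delta^{-4}$ almost everywhere. For $j=0,1$ we obtain

$$\begin{aligned}\int|\nabla V|^2V^je^{-qV}&=\frac\omega\varepsilon\int_0^\infty\big(\delta+(\delta^2-\varepsilon)s\big)^{d-1}s^je^{-qs}\,ds+O(\delta^{-4})\\&=\omega\,\delta^{-5}\big[q^{-1-j}+o(1)\big].\end{aligned}$$

Inserting this and (13) into (10) and (11) gives

$$\delta^5\,\dot{\mathcal I}_q\to\frac{q^d}{(d-1)!},\qquad \frac{\dot{\mathcal A}_q}{\dot{\mathcal I}_q}\to\frac{2q-1+(1-q)(1-d)}{q}=c . \tag{14}$$

For $q<d/(d+1)$ we have $c<0$, which proves (ii) in this case.

The same limits settle both optimality claims. Dividing (8) by $t$ and letting $t\to0$ shows that any admissible constant is at most $\dot{\mathcal A}_q/\dot{\mathcal I}_q$, and hence at most $c$. Likewise, Theorem 2 with exponent $\kappa$ would make $q^{-\kappa}\dot{\mathcal I}_q$ non-increasing in $q$. By (14), this forces $\kappa\ge d$.

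#### 4.2.2. The $q>1$ case

For $L>0$ and $0<\varepsilon<1$, take the convex potential

$$V(x)=\max\big\{|x|,\ L+(|x|-L)/\varepsilon\big\}.$$

Let $\sigma_L$ be the area of the sphere $|x|=L$. As $\varepsilon\to0$, integration in polar coordinates gives

$$\int e^{-qV}\to\int_{|x|<L}e^{-q|x|}\,dx,\qquad \varepsilon\int|\nabla V|^2e^{-qV}\to\frac{\sigma_L\,e^{-qL}}{q}. \tag{15}$$

The ball $|x|<L$ contributes a bounded amount to (11). Outside it, (5) shows that the bracket in (11) is at most

$$2q-1-q(q-1)(L-d/q).$$

Fix $L$ so large that this number is negative. By (15), $\dot{\mathcal A}_q\to-\infty$ as $\varepsilon\to0$. This completes the proof of Theorem 3.

#### 4.2.3. Non-convex potentials

Without log-concavity the H-theorem also fails for every $q<1$. Let $\chi$ be a smooth non-zero function supported in the unit ball, with $0\le\chi\le1$. Fix $L>3+1/[q(1-q)]$ and put

$$V(x)=\min\{|x|,L\}+(|x|-R)_++\chi(x)\sin kx_1 .$$

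As $R\to\infty$, the escort probability of the ball $|x|<L$ tends to zero, uniformly in $k$. Since $V\ge-1$ everywhere and $V\ge L$ outside that ball, we can fix $R$ so that $\langle V\rangle_q\ge L-1$ for all $k$.

In the unit ball $V\le2$, so the bracket in (11) is less than $2q-2<0$. The integral of $|\nabla V|^2e^{-qV}$ over the unit ball grows like $k^2$, while the rest of (11) stays bounded. Hence $\dot{\mathcal A}_q<0$ for large $k$.

### 4.3. The two-parameter family

The entropy $\mathcal A_q$ is the limit $\alpha,\beta\to q$ of the family [4,5]

$$\mathcal A_{\alpha,\beta}=\frac1{\beta-\alpha}\ln\frac{Z_\alpha}{Z_\beta},\qquad0<\alpha<\beta .$$

The preceding results decide the H-theorem for this family as well.

**Theorem 4.** *The inequality $\mathcal A_{\alpha,\beta}(X+Y)\ge\mathcal A_{\alpha,\beta}(X)$ holds for all log-concave $X$ in $\mathbb R^d$ and all independent $Y$ with $Z_\alpha(X+Y)<\infty$ if and only if*

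$$\alpha\le1\qquad\text{and}\qquad\alpha^d(1-\alpha)\ge\beta^d(1-\beta).$$

To see this, put $r(q)=Z_q(g)/Z_q(f)$. The inequality in question is $r(\alpha)\ge r(\beta)$. We have $r(1)=1$ and

$$r(q)=1+q^d(1-q)\,\Theta(q)\qquad(q\neq1).$$

If $\alpha\le1\le\beta$, then $r(\alpha)\ge1\ge r(\beta)$. If $\beta<1$, the stated condition suffices by Theorem 2.

For the converse, note that under diffusion

$$(\beta-\alpha)\,\dot{\mathcal A}_{\alpha,\beta}=(1-\alpha)\,\dot{\mathcal I}_\alpha-(1-\beta)\,\dot{\mathcal I}_\beta . \tag{16}$$

By (14), non-negativity of (16) requires $\alpha^d(1-\alpha)\ge\beta^d(1-\beta)$. If $\alpha>1$, use the potential of Section 4.2.2. By (10) and (15),

$$\lim_{\varepsilon\to0}\frac{\dot{\mathcal I}_\alpha}{\dot{\mathcal I}_\beta}\ \sim\ \Big(\frac\alpha\beta\Big)^de^{(\beta-\alpha)L}\qquad(L\to\infty).$$

So (16) is negative for large $L$ and small $\varepsilon$.

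The threshold $d/(d+1)$ of Theorem 3 is the point at which $q^d(1-q)$ is largest.

## 5. Schur-concavity of $\mathcal D_q$ on log-concave densities

A density $g$ is majorized by $f$, written $g\prec f$, if $\int(g-\tau)_+\le\int(f-\tau)_+$ for all $\tau>0$. By Jensen's inequality, adding independent noise produces a majorized density. One may therefore wonder whether Theorem 3 is simply Schur-concavity on a restricted class. The next result shows that it is not.

**Theorem 5.** *The implication*

$$g\prec f\ \Longrightarrow\ \mathcal D_q(g)\ge\mathcal D_q(f)$$

*holds for all log-concave densities $f,g$ on $\mathbb R^d$ if and only if $(d+1)/(d+2)\le q\le1$. In this range $g$ need not be log-concave.*

Suppose first that $q$ lies in the stated range. By a common dilation assume $\max f=1$. Then $g\le1$ almost everywhere, and we may assume $\mathcal A_q(g)<\infty$. By (3) and (5),

$$\phi_f''(y)\ge y^{q-2}\,[2q-1-(1-q)d]\ge0\qquad(0<y\le1).$$

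Replace $\phi_f$ on $[0,\eta]$ by its chord, and call the result $\phi_\eta$. On $[0,1]$, this is a linear function plus a positive mixture of the functions $(y-\tau)_+$. Hence

$$\int\phi_f(g)\le\int\phi_\eta(g)\le\int\phi_\eta(f).$$

As $\eta\to0$, the last integral decreases to $\int\phi_f(f)=0$. The claim follows from (2).

For $q>1$ the implication fails by Theorem 3(ii). For $q<(d+1)/(d+2)$, take $f\propto e^{-V}$ with $V=\sqrt{|x|^2+\delta^2}$. As $\delta\to0$ we have $b_q\to d/q$. By (3), $\phi_f''(\max f)<0$ for small $\delta$. Thus $\phi_f$ is strictly concave on the range of $f$ over a small ball $B$ about the origin.

Choose a smooth non-zero $\chi\ge0$ supported in $B$, and put

$$g(x)=f(x)+\varepsilon\,\chi(x)\int\chi(z)\,[f(z)-f(x)]\,dz .$$

The Hessian of $V$ is positive definite, so $g$ is log-concave for small $\varepsilon>0$. For small $\varepsilon$, moreover, $g$ is obtained from $f$ by a symmetric averaging kernel that acts only within $B$.

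Jensen's inequality for $(y-\tau)_+$ gives $g\prec f$. Applied to $\phi_f$ on $B$, it gives $\int\phi_f(g)>\int\phi_f(f)=0$. The inequality is strict because $f$ is not constant on the support of $\chi$. By (2), $\mathcal D_q(g)<\mathcal D_q(f)$, which completes the proof.

## 6. Conclusions and outlooks

For log-concave densities on $\mathbb R^d$, the hybrid entropy has the following behavior.

| Order | H-theorem for every noise | Schur-concavity |
|---|---|---|
| $0<q<\frac d{d+1}$ | no | no |
| $\frac d{d+1}\le q<\frac{d+1}{d+2}$ | yes | no |
| $\frac{d+1}{d+2}\le q\le1$ | yes | yes |
| $q>1$ | no | no |

In the second row, $\mathcal D_q$ is increased by every non-constant independent noise, although it can be decreased by other mixing operations. The reason is Theorem 1, which gives more information about convolution than majorization does.

The admissible interval has length $1/(d+1)$. Among all the entropies $\mathcal D_q$, only Shannon's therefore obeys the H-theorem for log-concave states with arbitrarily many degrees of freedom.

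Our argument uses a flow in continuous space and does not apply to lattice distributions. It remains open whether the interval $[1/2,1]$ is also exact for log-concave distributions on $\mathbb Z$.

## Appendix A. Proof of Theorem 1

Assume first that $f=e^{-V}$, with $V$ finite, smooth and convex, and that the law $\mu$ of $Y$ has bounded support. The density of $X+sY$ is

$$g_s(z)=\int f(z-sy)\,\mu(dy).$$

It is positive and smooth in $(s,z)$. Introduce the conditional law of $Y$ given $X+sY=z$, and its mean:

$$\pi_{s,z}(dy)=\frac{f(z-sy)\,\mu(dy)}{g_s(z)},\qquad v_s(z)=\int y\,\pi_{s,z}(dy).$$

The vector field $v_s$ is smooth and bounded. Differentiation under the integral gives

$$\partial_sg_s+\nabla\cdot(g_sv_s)=0 . \tag{A.1}$$

Writing $\pi=\pi_{s,z}$, we also find

$$\begin{aligned}\nabla\cdot v_s(z)&=-\int y\cdot\nabla V(z-sy)\,\pi(dy)+\int y\,\pi(dy)\cdot\int\nabla V(z-sy)\,\pi(dy)\\&=\frac12\iint(y'-y)\cdot\big[\nabla V(z-sy)-\nabla V(z-sy')\big]\,\pi(dy)\,\pi(dy').\end{aligned}$$

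The two arguments of $\nabla V$ differ by $s(y'-y)$, and the gradient of a convex function is monotone. The integrand is therefore non-negative, so

$$\nabla\cdot v_s\ge0\qquad(s\ge0). \tag{A.2}$$

Let $T_s$ be the flow of $v_s$, with $T_0$ the identity. It exists for all $s\ge0$ and consists of diffeomorphisms. By (A.1) and Liouville's formula,

$$g_s(T_sx)\,\det DT_s(x)=f(x),$$

so $T_sX$ has density $g_s$. By (A.1) and (A.2),

$$\frac d{ds}\ln g_s(T_sx)=-(\nabla\cdot v_s)(T_sx)\le0 .$$

Consequently, for every bounded non-decreasing function $\zeta$,

$$\int g_s\,\zeta(g_s)=\mathbb E\,\zeta\big(g_s(T_sX)\big)\quad\text{is non-increasing in } s. \tag{A.3}$$

For general $X$ and $Y$, put $X_n=X+G/n$ and $Y_n=Y\mathbf 1_{\{|Y|\le n\}}$, with $G$ independent of both. The density $f_n$ of $X_n$ is positive, smooth and log-concave, so (A.3) applies to $X_n$ and $Y_n$. The $L^1$ distance between the densities of $X_n+sY_n$ and $X+sY$ is at most

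$$\|f_n-f\|_1+2\,\mathbb P(|Y|>n),$$

which tends to zero.

Now take $\zeta(y)=\min\{1,k(y-e^{-u})_+\}$. The function $y\zeta(y)$ is Lipschitz and vanishes at zero, so (A.3) passes to the limit $n\to\infty$. Letting $k\to\infty$, we conclude that

$$\int_{\{g_s>e^{-u}\}}g_s=\mathbb P[\iota(X+sY)<u]$$

is non-increasing in $s$. This proves Theorem 1.

## Appendix B. Entropy production under diffusion

Let $f\propto e^{-V}$, where $V$ has Lipschitz constant $\Lambda$ and grows at least linearly. Then

$$e^{-\Lambda|z|}\le\frac{f(x-z)}{f(x)}\le e^{\Lambda|z|},\qquad|\nabla f|\le\Lambda f\quad\text{a.e.}$$

Convolving with the heat kernel gives, for $0<t\le1$,

$$C^{-1}f\le f_t\le Cf,\qquad|\nabla f_t|\le Cf,\qquad|\nabla^2f_t|\le Ct^{-1/2}f .$$

Let $\psi(y)$ be either $y^q$ or $\phi_f(y)$. In both cases

$$|\psi(y)|+y|\psi'(y)|+y^2|\psi''(y)|\le C\,y^q(1+|\ln y|).$$

Since $(1+|x|)f^q$ decays exponentially, we may differentiate under the integral and integrate by parts. For $t>0$ this yields

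$$\frac d{dt}\int\psi(f_t)=-\int\psi''(f_t)\,|\nabla f_t|^2 .$$

As $t\to0$, we have $f_t\to f$ everywhere and $\nabla f_t\to\nabla f$ almost everywhere. By dominated convergence, $\int\psi(f_t)$ is continuous at $t=0$, and its right derivative there is

$$-\int\psi''(f)\,f^2\,|\nabla V|^2 .$$

For $\psi=\phi_f$, combine this with (2), (3) and the identity $\ln f+\mathcal A_q(f)=\langle V\rangle_q-V$ to obtain (11). For $\psi(y)=y^q$ with $q\neq1$ we obtain (10). At $q=1$ the two formulas coincide with de Bruijn's identity [1].
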